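\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PJ}{\mathcal{P}}
\newcommand{\DR}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}
\title{Sharp oracle complexity of the approximate\\ Douglas-Rachford algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case number of linear optimization (LO) calls made by the approximate Douglas-Rachford (ApDR) algorithm of D\'iaz Mill\'an, Ferreira and Ugon on consistent two-set convex feasibility problems. Suppose that the set accessed by LO calls has diameter at most $D$, and that the initial residual and the initial distance to a solution are at most $R\le D$. Fix positive forcing parameters in the range of their convergence theorem. For small $\eta/R$, bringing the two shadow sequences within distance $\eta$ costs $\Theta(D^2R^2/\eta^4)$ calls, or $\Theta(D^2R/\eta^3)$ calls if the shadows may be averaged, whereas other methods need only $O(D^2/\eta^2)$. In high dimension, the lower bounds hold for \emph{every} way of computing the feasible inexact projections from LO calls, including randomized solvers that store all earlier answers. With the original conditional gradient solver and an oracle that returns vertices, the fourth power is already attained by a triangle and a line in $\R^3$. The hard instances depend on $\eta$.
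\end{abstract}
{\bf AMS:} 65K05, 90C25, 90C60.

\section{Introduction}
We study the cost of solving the convex feasibility problem
\begin{equation}\label{eq:prob}
\mbox{find } x^*\in A\cap B,
\end{equation}
where $A,B\subset\R^n$ are closed convex sets with a common point, and $A$ is compact and is accessed through a linear optimization (LO) oracle. For this setting, D\'iaz Mill\'an, Ferreira and Ugon \cite{DFU} introduced the \emph{approximate Douglas-Rachford (ApDR) algorithm}. It replaces the projections in the Douglas-Rachford (DR) iteration by points $y_A^k\in A$ and $y_B^k\in B$, called shadows, which can be computed by the conditional gradient (CondG) method \cite{FW}. The error allowed in $y_A^k$ is a forcing parameter $\epsilon$ times $\|y_A^{k-1}-y_B^{k-1}\|^2$. They proved convergence and left the complexity of the algorithm for future work.

Our aim is to determine this complexity, and to decide whether a better inner solver could reduce it. Let $A$ have diameter at most $D$, let the initial residual and the initial distance to $A\cap B$ be at most $R\le D$, and let $\eta/R$ be small. For constant forcing parameters whose sum is bounded away from the limit $1/2$ imposed in \cite{DFU}, we show that the worst-case number of LO calls needed to reach $\|y_A^k-y_B^k\|\le\eta$ has order
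\[
\frac{D^2R^2}{\epsilon\,\eta^4},\qquad\mbox{and that this becomes}\qquad \frac{D^2R}{\epsilon\,\eta^3}
\]
when convex combinations of the shadows are accepted. The upper bounds (Theorem~\ref{th:upper}) follow from standard estimates. Our main result (Theorem~\ref{th:main}) is that, in high dimension, the matching lower bounds hold for any procedure that produces admissible shadows from LO calls, even when $B$ is a known two-dimensional subspace. Hence warm starts, away steps, full correction, cached vertices, randomization and adaptive forcing parameters below $1/2$ cannot improve either exponent. We also show that the implementation in \cite{DFU}, with an oracle that returns vertices, attains the first bound on a triangle and a line in $\R^3$ (Theorem~\ref{th:triangle}). Both families of instances depend on $\eta$.

Each upper bound is a number of outer iterations times the worst cost of one projection. Such a product can be very pessimistic, because consecutive projections are close to each other. Indeed, alternating projections with the same inner solver and the same relative tolerance need only $O(D^2/(\epsilon\eta)^2)$ calls in total (Proposition~\ref{pr:ap}). The difference is that the DR variable accumulates all earlier shadows. In our main example this pushes it away from every vertex already used, so that the solver must keep finding new ones.

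The closest earlier discussion is due to Braun, Pokutta and Weismantel \cite{BPW}, who reach accuracy $\eta$ with $O(\eta^{-2})$ LO calls for two compact sets. They note that the scheme of \cite{DFU} typically makes many calls per projection, and their Remark 4.2 gives an informal upper estimate, equivalent to $\eta^{-4}$, for a naive simulation of alternating projections. Outer iteration bounds for exact and inexact DR methods appear in \cite{AG,DY,LFP}. For a single projection, the simplex argument of Jaggi \cite{Jaggi} and Lan \cite{Lan} gives a lower bound of order $\eta^{-2}$. Pokutta \cite{Pok} proves such a bound for randomized methods and smooth sets by hiding vertices at random. Recent regret lower bounds for online learning with an LO oracle \cite{Sinha,WGKT} also concern a sequence of subproblems, but there an adversary chooses the sequence, while here the algorithm generates it. Besides the simplex argument, our examples use two classical phenomena: the spiral of the DR iteration for two lines \cite{BBNPW}, and the zigzagging of the CondG method near a face \cite{CC}. We know of no earlier lower bound above order $\eta^{-2}$ for the ApDR algorithm.

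Section~\ref{sec:prelim} contains notation and two lemmas on inexact DR steps, and Section~\ref{sec:condg} recalls the CondG method. Section~\ref{sec:upper} states the ApDR algorithm and proves the upper bounds. The lower bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:triangle}. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
In this section we fix the notation and record two facts about inexact DR steps. Let $C\subset\R^n$ be nonempty, closed and convex, and let $\PJ_C$ be the Euclidean projection onto $C$. The \emph{gap} of $y\in C$, as a projection of $u\in\R^n$, is
\[
G_C(u,y):=\sup_{z\in C}\,\langle u-y,\,z-y\rangle\in[0,+\infty].
\]
It vanishes if and only if $y=\PJ_C(u)$. If $C$ is a linear subspace, the gap is infinite at every other point of $C$. For compact $C$, an \emph{LO oracle} receives a vector $v$ and returns a minimizer of $\langle v,\cdot\rangle$ over $C$. The DR operator is
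\[
\DR_{A,B}(x):=x+\PJ_B(2\PJ_A(x)-x)-\PJ_A(x).
\]

The first lemma is a version of \cite[Proposition 6]{DFU} written in terms of gaps.

\begin{lemma}\label{le:fejer}
Let $\bar x\in A\cap B$, $x\in\R^n$, $a\in A$, $b\in B$ and $x^+=x+b-a$. Then
\[
\|x^+-\bar x\|^2\le\|x-\bar x\|^2-\|a-b\|^2+2G_A(x,a)+2G_B(2a-x,b).
\]
\end{lemma}
\begin{proof}
Expanding the inner products gives
\[
\langle x-a,\bar x-a\rangle+\langle 2a-x-b,\bar x-b\rangle=\langle x^+-\bar x,\,b-a\rangle .
\]
The left side is at most the sum of the two gaps. Twice the right side equals $\|x^+-\bar x\|^2-\|x-\bar x\|^2+\|a-b\|^2$.
\end{proof}

The second lemma says that the DR spiral for two almost parallel lines survives small errors. We identify $\R^2$ with $\mathbb C$ and, for $0<\sigma\le10^{-5}$, we set
\begin{equation}\label{eq:theta}
\theta:=\arcsin\sigma,\qquad \Lambda:=\R\,e^{\ii\theta},\qquad N:=\Big\lfloor\frac1{16\sigma^2}\Big\rfloor\ge\frac1{17\sigma^2}.
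\end{equation}

\begin{lemma}\label{le:spiral}
Given real numbers $p_1,p_2,\ldots$, define
\begin{equation}\label{eq:planar}
\zeta_1:=1,\quad \zeta_{k+1}:=\zeta_k+\PJ_\Lambda(2p_k-\zeta_k)-p_k,\qquad s_k:=\operatorname{Re}\zeta_k,\quad \rho_k:=p_k-s_k.
\end{equation}
Then, for all $k\ge1$:
\begin{enumerate}
\item[(i)] $\zeta_{k+1}-\zeta_k=\ii\sigma e^{\ii\theta}\zeta_k+e^{2\ii\theta}\rho_k$;
\item[(ii)] $|\zeta_k-e^{\ii(k-1)\theta}|\le(k-1)\sigma^2+\sum_{j<k}|\rho_j|$;
\item[(iii)] if $k\le N$ and $|\rho_j|\le\sigma^2$ for all $j<k$, then $|s_k|\le9/8$. If also $|\rho_k|\le\sigma^2$, then
\[
|\zeta_{k+1}-\zeta_k-\ii\sigma e^{\ii k\theta}|\le\frac\sigma4,\qquad\mbox{and so}\qquad \frac{3\sigma}4\le|\zeta_{k+1}-\zeta_k|\le\frac{5\sigma}4 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\PJ_\Lambda(w)=(w+e^{2\ii\theta}\bar w)/2$, and the conjugate of $2p_k-\zeta_k$ is $\zeta_k+2\rho_k$. Since $(e^{2\ii\theta}-1)/2=\ii\sigma e^{\ii\theta}$, item (i) follows. It can be rewritten as $\zeta_{k+1}=\cos\theta\,e^{\ii\theta}\zeta_k+e^{2\ii\theta}\rho_k$. Hence
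\[
|\zeta_{k+1}-e^{\ii k\theta}|\le|\zeta_k-e^{\ii(k-1)\theta}|+(1-\cos\theta)+|\rho_k|,
\]
and $1-\cos\theta\le\sigma^2$ gives (ii). Under the first hypothesis of (iii), the bound in (ii) is at most $2N\sigma^2\le1/8$, so $|s_k|\le9/8$. Under the second, (i) gives $|\zeta_{k+1}-\zeta_k-\ii\sigma e^{\ii k\theta}|\le\sigma/8+\sigma^2\le\sigma/4$.
\end{proof}

\section{Conditional gradient (CondG) method}\label{sec:condg}
Here we recall the inner solver used in \cite{DFU} and the standard bound on its cost, see \cite{Jaggi,LZ}. Let $C$ be a compact convex set.

\begin{algo}[CondG method for $u\in\R^n$, with start $y\in C$ and tolerance $\tau>0$]\label{alg:condg}\leavevmode
\begin{enumerate}
\item Set $w_0=y$ and $\ell=0$.
\item Call the LO oracle with $w_\ell-u$ and let $z_\ell$ be its answer. Set $\gamma_\ell:=\langle u-w_\ell,z_\ell-w_\ell\rangle$, which equals $G_C(u,w_\ell)$.
\item If $\gamma_\ell\le\tau$, return $w_\ell$. Otherwise \emph{perform step $\ell$}:
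\[
\alpha_\ell:=\min\Big\{1,\frac{\gamma_\ell}{\|z_\ell-w_\ell\|^2}\Big\},\qquad w_{\ell+1}:=w_\ell+\alpha_\ell(z_\ell-w_\ell).
\]
\item Increase $\ell$ by one and go to 2.
\end{enumerate}
\end{algo}

The step size $\alpha_\ell$ minimizes the distance to $u$ on the segment $[w_\ell,z_\ell]$. The number of calls is one more than the number of steps.

\begin{lemma}\label{le:condg}
Let $C$ have diameter at most $D$, and let $0<\tau_0\le\min\{\tau,D^2\}$. Every step of Algorithm~\ref{alg:condg} lowers $\|w_\ell-u\|^2$ by at least $\tau_0^2/D^2$, and the algorithm makes at most $6D^2/\tau_0$ calls.
\end{lemma}
\begin{proof}
Set $f_\ell:=(\|w_\ell-u\|^2-\|\PJ_C(u)-u\|^2)/2$. Convexity gives $0\le f_\ell\le\gamma_\ell$, and the line search gives
\[
f_{\ell+1}\le f_\ell-\alpha\gamma_\ell+\alpha^2D^2/2,\qquad\forall\,\alpha\in[0,1].
\]
The choice $\alpha=\tau_0/D^2$ proves the first claim. The choice $\alpha=2/(\ell+2)$ gives $f_\ell\le2D^2/(\ell+2)$ for $\ell\ge1$, by induction. Thus $f_\ell\le\tau_0$ after $\lceil2D^2/\tau_0\rceil$ steps, and by the first claim at most $2D^2/\tau_0$ further steps are performed. There are therefore at most $4D^2/\tau_0+2\le6D^2/\tau_0$ calls.
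\end{proof}

\section{Upper bounds for the approximate Douglas-Rachford algorithm}\label{sec:upper}
In this section we state the algorithm of \cite{DFU} with constant forcing parameters, bound its cost, and compare it with two related methods. The error criterion is inequality (6) of \cite{DFU}. Throughout the paper we write
\[
r_k:=\|y_A^k-y_B^k\|,\qquad g_k:=G_A(x^k,y_A^k).
\]

\begin{algo}[ApDR algorithm with forcing parameters $\epsilon>0$ and $\delta\ge0$]\label{alg:apdr}\leavevmode
\begin{enumerate}
\item Take $x^1\in\R^n$, $y_A^0\in A$ and $y_B^0\in B$. Set $k=1$.
\item Find $y_A^k\in A$ and $y_B^k\in B$ such that
\begin{equation}\label{eq:crit}
G_A(x^k,y_A^k)\le\epsilon\,r_{k-1}^2,\qquad G_B(2y_A^k-x^k,y_B^k)\le\delta\,r_{k-1}^2 .
\end{equation}
\item If $r_k=0$, stop. Otherwise set $x^{k+1}:=x^k+y_B^k-y_A^k$, increase $k$ by one and go to 2.
\end{enumerate}
\end{algo}

Any solver may be used to satisfy \eqref{eq:crit}. The \emph{standard implementation}, which is the one proposed in \cite{DFU}, obtains $y_A^k$ from Algorithm~\ref{alg:condg} with $u=x^k$, start $y_A^{k-1}$ and tolerance $\epsilon r_{k-1}^2$. We count only the calls to the oracle of $A$.

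\begin{definition}
Let $0<R\le D$. An instance $(A,B,x^1,y_A^0,y_B^0)$ of Problem~\eqref{eq:prob} has \emph{size $(D,R)$} if $A$ has diameter at most $D$, $r_0\le R$, and $\|x^1-\bar x\|\le R$ for some $\bar x\in A\cap B$.
\end{definition}

\begin{theorem}\label{th:upper}
Assume that $\bar\epsilon:=2(\epsilon+\delta)<1$ and $0<\eta\le R$. On an instance of size $(D,R)$, the standard implementation finds:
\begin{enumerate}
\item[(i)] an index $K$ with $r_K\le\eta$, using at most $18D^2R^2/((1-\bar\epsilon)\,\epsilon\,\eta^4)$ calls;
\item[(ii)] a convex combination of the points $y_A^k$ and one of the points $y_B^k$ that are at distance at most $\eta$, using at most $24D^2R/(\epsilon\,\eta^3)$ calls.
\end{enumerate}
\end{theorem}
\begin{proof}
Summing the inequality of Lemma~\ref{le:fejer} and using \eqref{eq:crit}, we obtain
\begin{equation}\label{eq:sum}
\|x^{K+1}-\bar x\|^2+(1-\bar\epsilon)\sum_{k=1}^Kr_k^2\le\|x^1-\bar x\|^2+\bar\epsilon\,r_0^2\le2R^2 .
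\end{equation}
By Lemma~\ref{le:condg}, an iteration $k$ with $r_{k-1}>\eta$ makes at most $6D^2/(\epsilon\eta^2)$ calls. By \eqref{eq:sum}, the first index $K$ with $r_K\le\eta$ is at most $3R^2/((1-\bar\epsilon)\eta^2)$, which proves (i).

For (ii), stop as soon as $r_k\le\eta$, and in any case after $K=\lceil3R/\eta\rceil\le4R/\eta$ iterations. In the latter case \eqref{eq:sum} gives
\[
\Big\|\frac1K\sum_{k=1}^Ky_B^k-\frac1K\sum_{k=1}^Ky_A^k\Big\|=\frac{\|x^{K+1}-x^1\|}K\le\frac{(1+\sqrt2)R}K\le\eta.\qedhere
\]
\end{proof}

The next two propositions use routine arguments and are included for comparison. The first treats an alternating scheme of the type studied in \cite{DFP}.

\begin{proposition}\label{pr:ap}
Consider an instance of size $(D,R)$ with $y_B^0=\PJ_B(y_A^0)$, and let $0<\epsilon\le1/2$ and $0<\eta\le R$. Compute $y_A^k$ by Algorithm~\ref{alg:condg} with $u=y_B^{k-1}$, start $y_A^{k-1}$ and tolerance $\epsilon r_{k-1}^2$, and set $y_B^k=\PJ_B(y_A^k)$. Then $r_k\le\eta$ is reached within $5D^2/(\epsilon\eta)^2$ calls.
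\end{proposition}
\begin{proof}
Testing the gap at $\bar x$ gives $G_A(y_B^{k-1},y_A^{k-1})\ge r_{k-1}^2$. So, if $r_{k-1}>0$, iteration $k$ performs $n_k\ge1$ steps and makes at most $2n_k$ calls. Since $r_{k-1}\le D$, Lemma~\ref{le:condg} gives $r_k^2\le r_{k-1}^2-n_k\epsilon^2r_{k-1}^4/D^2$. Thus $r_k^{-2}-r_{k-1}^{-2}\ge n_k\epsilon^2/D^2$ whenever $r_k>0$. The iterations with $r_k>\eta$ therefore make at most $2D^2/(\epsilon\eta)^2$ calls in total. The next one makes at most $6D^2/(\epsilon\eta^2)\le3D^2/(\epsilon\eta)^2$.
\end{proof}

The second keeps the DR update, but combines averaging with a coarse absolute tolerance, in the spirit of \cite{LZ}.

\begin{proposition}\label{pr:abs}
Consider an instance of size $(D,R)$, and let $0<\eta\le R$ and $K=\lceil4R/\eta\rceil$. For $k\le K$, compute $y_A^k$ by Algorithm~\ref{alg:condg} with $u=x^k$ and tolerance $R\eta$, and set
\begin{equation}\label{eq:exactB}
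y_B^k=\PJ_B(2y_A^k-x^k),\qquad x^{k+1}=x^k+y_B^k-y_A^k .
\end{equation}
This takes at most $30D^2/\eta^2$ calls, and the averages of $y_A^1,\ldots,y_A^K$ and of $y_B^1,\ldots,y_B^K$ are at distance at most $\eta$.
\end{proposition}
\begin{proof}
Lemma~\ref{le:fejer} and $K\eta\ge4R$ give $\|x^{K+1}-\bar x\|^2\le R^2+2KR\eta\le(K\eta-R)^2$. Hence the distance between the averages is $\|x^{K+1}-x^1\|/K\le\eta$. There are $K\le5R/\eta$ iterations, and each makes at most $6D^2/(R\eta)$ calls by Lemma~\ref{le:condg}.
\end{proof}

\section{Lower bounds for arbitrary inner solvers}\label{sec:lower}
We now show that no inner solver improves the orders in Theorem~\ref{th:upper}. In this section and the next we assume that
\begin{equation}\label{eq:range}
0<\epsilon\le1/2,\qquad\delta\ge0,\qquad0<R\le D,\qquad0<\eta\le10^{-7}R .
\end{equation}
Both algorithms commute with dilations, and the bounds to be proved are invariant under them. We may therefore take $R=40$, and we set
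\begin{equation}\label{eq:param}
L:=D/4\ge10,\qquad\sigma:=2\eta\le10^{-5},\qquad\beta:=\epsilon\sigma^2\le\sigma^2/2 ,
\end{equation}
with $\theta$, $\Lambda$ and $N$ as in \eqref{eq:theta}. To return to the original units, we will use
\begin{equation}\label{eq:units}
\frac{L^2}\beta=\frac{D^2}{64\,\epsilon\,\eta^2},\qquad\frac1\sigma=\frac R{80\,\eta}.
\end{equation}

Let $m:=\lceil L^2N/\beta\rceil$. Let $\Delta$ be the unit simplex of $\R^m$, with vertices $\mathbf e_1,\ldots,\mathbf e_m$ and barycenter $\bar q$. For $\xi\in[0,\sqrt\beta\,]^m$, we define two subsets of $\R^2\times\R^m\times\R$ by
\[
A_\xi:=\big\{\big(p,\,0,\,L(q-\bar q),\,\langle\xi,q\rangle\big):\ |p|\le L,\ q\in\Delta\big\},\qquad B:=\Lambda\times\{0\}\times\R .
\]
The first two coordinates force many iterations, and the simplex makes those iterations expensive. The last coordinate prevents a solver from guessing points of $A_\xi$.

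A point of $A_\xi$ determines its \emph{weight vector} $q$. The vertices of $A_\xi$ are
\[
v_j^\pm:=(\pm L,\,0,\,L(\mathbf e_j-\bar q),\,\xi_j),\qquad j=1,\ldots,m.
\]
The LO oracle returns the first optimal vertex in the list $v_1^+,v_1^-,\ldots,v_m^+,v_m^-$.

Let $m_0:=\lceil L^2/\sigma^2\rceil$, so that $m_0\le2L^2/\sigma^2\le L^2/\beta\le m$. Let $q^0\in\Delta$ be uniform on the first $m_0$ indices. The initial points are
\begin{equation}\label{eq:init}
x^1:=(1,0,0,0),\qquad y_A^0:=\big(1,\,0,\,L(q^0-\bar q),\,\langle\xi,q^0\rangle\big),\qquad y_B^0:=\PJ_B(y_A^0).
\end{equation}
This instance has size $(D,R)$. Indeed, the squared diameter of $A_\xi$ is at most $6L^2+\beta\le D^2$, the point $(0,0,0,\langle\xi,\bar q\rangle)$ of $A_\xi\cap B$ is within distance $2$ of $x^1$, and
\begin{equation}\label{eq:r0}
\sigma^2\le r_0^2=\sigma^2+L^2(1/m_0-1/m)\le2\sigma^2 .
\end{equation}
Since $B$ is a subspace, \eqref{eq:crit} forces the update \eqref{eq:exactB} for every value of $\delta$. Thus a run of Algorithm~\ref{alg:apdr} is determined by the points $y_A^k$.

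\begin{definition}
An \emph{LO procedure} performs a sequence of actions. Each action either calls the oracle with some vector or announces the next point of a sequence $y_A^1,y_A^2,\ldots$. It is a measurable function of the initial points, the earlier answers and a random seed whose law does not depend on $\xi$. We write $M_k$ for the number of calls made before $y_A^k$ is announced.
\end{definition}

There is no limit on memory or computation, and the procedure may be designed for the family above, with everything except $\xi$ known in advance. We do not require it to announce convex combinations of the answers. The next lemma shows that feasibility forces it to use only vertices that it has seen.

\begin{lemma}\label{le:hide}
Fix an LO procedure. For almost every $\xi$, the following holds with probability one, for all $k\ge1$ and $j>m_0$. If $y_A^k$ belongs to $A_\xi$ and its weight vector satisfies $q_j^k>0$, then the oracle returned $v_j^+$ or $v_j^-$ before $y_A^k$ was announced.
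\end{lemma}
\begin{proof}
Fix $k$, $j$, the seed, and all $\xi_i$ with $i\ne j$. Suppose that the implication fails for two values of $\xi_j$, and compare the two runs. They have the same initial points, because $j>m_0$. In both runs, each answer given before the $k$th announcement is the first optimal vertex of the list with $v_j^\pm$ removed. This shorter list does not depend on $\xi_j$. By induction on the actions, the runs coincide up to and including the announcement of $y_A^k$.

That point determines $q^k$ and $\langle\xi,q^k\rangle$. Since $q_j^k>0$, it determines $\xi_j$, and so the two values are equal. Hence the implication fails for at most one value of $\xi_j$. Fubini's theorem and a union over the countably many pairs $(k,j)$ complete the proof.
\end{proof}

Next we show that small gaps require many different vertices. Suppose that the points
\[
y_A^k=\big(p_k,\,0,\,L(q^k-\bar q),\,\langle\xi,q^k\rangle\big)
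\]
belong to $A_\xi$ and that \eqref{eq:exactB} holds. Set $Q^k:=q^1+\cdots+q^k$ and $Q^0:=0$. Reading \eqref{eq:exactB} block by block, we find
\begin{equation}\label{eq:xk}
x^k=\big(\zeta_k,\ -L(Q^{k-1}-(k-1)\bar q),\ \nu_k\big),\qquad\nu_1=0,\quad\nu_{k+1}=\langle\xi,q^k\rangle\in[0,\sqrt\beta\,],
\end{equation}
where $\zeta_k$, and with it $s_k$ and $\rho_k$, are given by \eqref{eq:planar}.

\begin{proposition}\label{pr:count}
Let $1\le K\le N$, and suppose that $y_A^k\in A_\xi$ and \eqref{eq:exactB} hold for $k\le K$. No error criterion is assumed. Then:
\begin{enumerate}
\item[(i)] $5|\rho_k|\le g_k$, for each $k\le K$ with $|s_k|\le5$;
\item[(ii)] $|\zeta_{k+1}-\zeta_k|^2\le r_k^2\le|\zeta_{k+1}-\zeta_k|^2+g_k+3\beta$, for each $k\le K$;
\item[(iii)] the number $J_K$ of nonzero entries of $Q^K$ satisfies
\[
J_K\ge\frac{L^2K^2}{2\sum_{k=1}^K(g_k+2\beta)} .
\]
\end{enumerate}
\end{proposition}
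\begin{proof}
For (i), test the gap at the two points obtained from $y_A^k$ by replacing $p_k$ with $s_k\pm5$. They lie in $A_\xi$ because $L\ge10$, and they give $g_k\ge\rho_k^2+5|\rho_k|$.

Now test the gap at $z=(p_k,0,0,\langle\xi,\bar q\rangle)\in A_\xi$. By \eqref{eq:xk}, the middle block of $x^k-y_A^k$ is $-L(Q^k-k\bar q)$. The last coordinates of $x^k$, $y_A^k$ and $z$ all lie in $[0,\sqrt\beta\,]$. Therefore
\[
g_k\ge L^2\langle Q^k-k\bar q,\,q^k-\bar q\rangle-\beta=L^2\langle Q^k,q^k\rangle-\frac{L^2k}m-\beta .
\]
The weights are nonnegative and $L^2k/m\le\beta$, so we obtain the key inequality
\begin{equation}\label{eq:key}
L^2\|q^k\|^2\le L^2\langle Q^k,q^k\rangle\le g_k+2\beta .
\end{equation}
Item (ii) follows, because $\|q^k-\bar q\|\le\|q^k\|$ and
\[
r_k^2=\|x^{k+1}-x^k\|^2=|\zeta_{k+1}-\zeta_k|^2+L^2\|q^k-\bar q\|^2+(\nu_{k+1}-\nu_k)^2 .
\]
Finally, $\|Q^k\|^2-\|Q^{k-1}\|^2\le2\langle Q^k,q^k\rangle$, so \eqref{eq:key} gives $L^2\|Q^K\|^2\le2\sum_{k=1}^K(g_k+2\beta)$. The entries of $Q^K$ sum to $K$, and the Cauchy-Schwarz inequality gives $K^2\le J_K\|Q^K\|^2$. This proves (iii).
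\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ with the following property. Assume \eqref{eq:range}, and consider the instances $(A_\xi,B)$ with initial points \eqref{eq:init}, which have size $(D,R)$ and dimension $O(D^2R^2/(\epsilon\eta^4))$. Fix any LO procedure. For almost every $\xi$, with probability one, the following hold for every $K$ such that $y_A^1,\ldots,y_A^K$ define $K$ iterations of Algorithm~\ref{alg:apdr}:
\begin{enumerate}
\item[(i)] if $r_K\le\eta$, then $M_K\ge c\,D^2R^2/(\epsilon\,\eta^4)$;
\item[(ii)] if some point of $\conv\{y_A^0,\ldots,y_A^K\}$ is within distance $\eta$ of $B$, then $M_K\ge c\,D^2R/(\epsilon\,\eta^3)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We work on the event of Lemma~\ref{le:hide}. Each call returns one vertex, so
\begin{equation}\label{eq:MJ}
M_k\ge J_k-m_0\ge J_k-L^2/\beta,\qquad 1\le k\le K .
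\end{equation}
We first prove by induction that, for $1\le k\le\min\{K,N\}$,
\begin{equation}\label{eq:ind}
g_k\le7\beta,\qquad|\rho_k|\le\sigma^2,\qquad\eta^2<r_k^2\le7\sigma^2 .
\end{equation}
We have $r_{k-1}^2\le7\sigma^2$, by \eqref{eq:r0} or by the induction hypothesis. Thus \eqref{eq:crit} gives $g_k\le7\beta$. Lemma~\ref{le:spiral}(iii) gives $|s_k|\le9/8$, and so Proposition~\ref{pr:count}(i) yields $|\rho_k|\le7\beta/5\le\sigma^2$. Lemma~\ref{le:spiral}(iii) and Proposition~\ref{pr:count}(ii) now give
\[
\eta^2<\frac9{16}\sigma^2\le r_k^2\le\frac{25}{16}\sigma^2+10\beta\le7\sigma^2,
\]
which proves \eqref{eq:ind}. Combining \eqref{eq:MJ} and \eqref{eq:ind} with Proposition~\ref{pr:count}(iii), we obtain
\begin{equation}\label{eq:linear}
M_k\ge\Big(\frac k{18}-1\Big)\frac{L^2}\beta\ge\frac{kL^2}{36\beta},\qquad36\le k\le\min\{K,N\}.
\end{equation}

If $r_K\le\eta$, then \eqref{eq:r0} and \eqref{eq:ind} force $K>N$. Hence $M_K\ge NL^2/(36\beta)$, and (i) follows from \eqref{eq:theta} and \eqref{eq:units}.

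For (ii), let $N':=\lfloor1/(4\sigma)\rfloor$, so that $36\le N'\le N$. For $1\le k\le\min\{K,N'\}$, Lemma~\ref{le:spiral}(iii) gives
\[
p_k\ge s_k-\sigma^2\ge1-\tfrac54\sigma(k-1)-\sigma^2>\tfrac12 .
\]
The first coordinate of $y_A^0$ is $1$. Thus, if $K\le N'$, every point of the convex hull has first two coordinates $(p,0)$ with $p>1/2$. Its distance to $B$ is then at least $\sigma p>\eta$. The hypothesis of (ii) therefore forces $K>N'$. We conclude from \eqref{eq:linear} with $k=N'$ and from \eqref{eq:units}.
\end{proof}

\begin{remark}
A run with variable, even adaptive, parameters $\epsilon_k\le\epsilon$ also satisfies \eqref{eq:crit}. The convergence theorem \cite[Theorem 7]{DFU} requires $\epsilon_k<1/2$. Hence Theorem~\ref{th:main} with $\epsilon=1/2$ covers every choice of parameters allowed there.
\end{remark}

\begin{remark}
On the same instances, finding a point of $A_\xi$ within distance $\eta$ of $B$ by an unrestricted LO procedure costs $\Theta(D^2/\eta^2)$ calls. The upper bound is Proposition~\ref{pr:abs}, and the lower bound is the argument of \cite{Jaggi,Lan}. Indeed, such a point has $\|q\|^2\le\sigma^2/(4L^2)+1/m\le\sigma^2/(3L^2)$, and hence at least $3L^2/\sigma^2$ nonzero weights. On the event of Lemma~\ref{le:hide}, it takes at least $3L^2/\sigma^2-m_0\ge D^2/(64\eta^2)$ calls.
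\end{remark}

Proposition~\ref{pr:abs} shows that a different error criterion removes the loss in Theorem~\ref{th:main}(ii). For the fixed-point residual of the main sequence, the fourth power persists under any criterion whose total error is small.

\begin{corollary}\label{co:summable}
In Theorem~\ref{th:main}, replace the requirement that the points define iterations of Algorithm~\ref{alg:apdr} by the following: $y_A^k\in A_\xi$ and \eqref{eq:exactB} hold for $k\le K$, and $\sum_{k=1}^Kg_k\le\epsilon\,(R/40)^2$. Then $\|x^{K+1}-\DR_{A_\xi,B}(x^{K+1})\|\le\eta$ implies $M_K\ge c\,D^2R^2/(\epsilon\,\eta^4)$, with an absolute constant $c>0$.
\end{corollary}
\begin{proof}
Recall that $R=40$. Induction with Lemma~\ref{le:spiral}(ii) and Proposition~\ref{pr:count}(i) gives, for $k\le\min\{K,N\}+1$,
\[
\sum_{j<k}|\rho_j|\le\frac\epsilon5\le\frac1{10},\qquad|\zeta_k-e^{\ii(k-1)\theta}|\le\frac1{16}+\frac1{10}<\frac14 .
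\]
The set $A_\xi$ is the product of the segment $[-L,L]\times\{0\}$ and a set in the remaining coordinates. Hence $\PJ_{A_\xi}(x^k)$ has first coordinate $s_k$ for these $k$. Lemma~\ref{le:spiral}(i), applied with zero error, gives $\|x^k-\DR_{A_\xi,B}(x^k)\|\ge\sigma|\zeta_k|>\eta$. Therefore $K>N$. Since $\epsilon=\beta/\sigma^2\le17N\beta$, Proposition~\ref{pr:count}(iii) and \eqref{eq:MJ} give $M_N\ge(N/38-1)L^2/\beta$. The result follows from \eqref{eq:theta} and \eqref{eq:units}.
\end{proof}

\section{A triangle and a line}\label{sec:triangle}
The instances of Section~\ref{sec:lower} have large dimension. In this section we show that three dimensions suffice for the standard implementation. We keep \eqref{eq:range} and \eqref{eq:param}, and we set $H:=\sigma L/16$ and
\[
V_\pm:=(\pm L,0,0),\qquad W:=(2L,0,-H),\qquad A:=\conv\{V_-,V_+,W\},\qquad B:=\Lambda\times\{0\}.
\]
The initial points are $x^1:=(1,0,1)$, $y_A^0:=(1,0,0)$ and $y_B^0:=\PJ_B(y_A^0)$. Then $0\in A\cap B$, $r_0=\sigma$, and $A$ has diameter at most $4L$. So the instance has size $(D,R)$.

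The projections to be computed lie on the edge $[V_-,V_+]$. In a fixed fraction of the iterations, however, the first CondG step heads for $W$ and pulls the shadow below that edge. Only very short zigzag steps bring it back.

To make this precise, write $x^k=(\zeta_k,\nu_k)$ and $y_A^k=(p_k,0,-h_k)$, where $h_k\ge0$ is the \emph{depth} of the shadow. The update is again \eqref{eq:exactB}. Thus $\zeta_k$ satisfies \eqref{eq:planar}, and
\[
\nu_{k+1}=\nu_k+h_k,\qquad r_k^2=|\zeta_{k+1}-\zeta_k|^2+h_k^2 .
\]

\begin{lemma}\label{le:outer}
For $1\le k\le N$ we have
\[
|\rho_k|\le\sigma^2,\qquad h_k\le2\beta\le\sigma^2,\qquad1\le\nu_k\le17/16,\qquad\eta^2<r_k^2\le2\sigma^2 .
\]
\end{lemma}
\begin{proof}
Assume the claims for all smaller indices. Then $r_{k-1}^2\le2\sigma^2$ and $1\le\nu_k\le1+N\sigma^2\le17/16$. Also $|s_k|\le9/8$, by Lemma~\ref{le:spiral}(iii). Testing the gap at $(s_k\pm5,0,0)\in A$ gives
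\[
5|\rho_k|+h_k\le\rho_k^2+5|\rho_k|+(\nu_k+h_k)h_k\le g_k\le2\beta .
\]
This proves the first two claims. Lemma~\ref{le:spiral}(iii) then gives $9\sigma^2/16\le r_k^2\le25\sigma^2/16+\sigma^4$, which proves the last.
\end{proof}

Next we describe the inner loop. Fix $k\le N$, and write the iterates of Algorithm~\ref{alg:condg} in iteration $k$ as $w_\ell=(s_k-b_\ell,\,0,\,-d_\ell)$. We call $k$ \emph{active} if $k\ge2$ and $\sin((k-1)\theta)\le-\sqrt3/2$.

\begin{lemma}\label{le:inner}
Assume that the oracle always returns a vertex of $A$. Then:
\begin{enumerate}
\item[(i)] every step has $\alpha_\ell\le\sigma/2$;
\item[(ii)] every step with $\ell\ge2$ has $\alpha_\ell\le16d_\ell/L^2$;
\item[(iii)] if $k$ is active, then step $0$ is performed and $d_1\ge(1-\alpha_0)d_0+\beta/256$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $k=1$ we have $b_0=d_0=0$. For $k\ge2$ we have
\begin{equation}\label{eq:b0}
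b_0=s_k-s_{k-1}-\rho_{k-1},\qquad d_0=h_{k-1}.
\end{equation}
In both cases, Lemmas~\ref{le:spiral} and~\ref{le:outer} give $|b_0|\le1.3\,\sigma$ and $d_0\le\sigma^2$. Since $\|x^k-w_\ell\|$ does not increase with $\ell$,
\[
b_\ell^2+2\nu_kd_\ell+d_\ell^2\le b_0^2+2\nu_kd_0+d_0^2\le4\sigma^2 .
\]
Thus $|b_\ell|\le2\sigma$ and $0\le d_\ell\le2\sigma^2$. The third coordinate $\mu_\ell:=\nu_k+d_\ell$ of $x^k-w_\ell$ therefore lies in $[1,2]$. The first coordinate of $w_\ell$ lies in $[-2,2]$, so it differs from that of each vertex by at least $L/2$.

Let $a\ge L/2$ be the absolute value of the first coordinate of $z_\ell-w_\ell$. The third coordinate of $z_\ell$ is not positive, so $\gamma_\ell\le|b_\ell|a+2d_\ell$. Hence
\begin{equation}\label{eq:alpha}
\alpha_\ell\le\frac{\gamma_\ell}{a^2}\le\frac{2|b_\ell|}L+\frac{8d_\ell}{L^2}\le\frac\sigma2,
\end{equation}
which proves (i). In particular $\alpha_\ell<1$, and the line search gives
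\begin{equation}\label{eq:orth}
\langle x^k-w_{\ell+1},\,z_\ell-w_{\ell+1}\rangle=0 .
\end{equation}
We will also use the identity
\begin{equation}\label{eq:score}
\langle x^k-w_\ell,\,W-V_+\rangle=Lb_\ell-H\mu_\ell .
\end{equation}

We claim that only step $0$ can head for $W$. Suppose that step $\ell+1$ is performed, so that $\gamma_{\ell+1}>0$. If $z_\ell=W$, then \eqref{eq:orth} excludes $z_{\ell+1}=W$. If $z_\ell=V_\pm$, then \eqref{eq:orth} gives
\begin{equation}\label{eq:small}
|b_{\ell+1}|\le4d_{\ell+1}/L .
\end{equation}
In that case $Lb_{\ell+1}\le8\sigma^2<H$, and \eqref{eq:score} shows that $W$ is not optimal at $w_{\ell+1}$. This proves the claim. For a step with $\ell\ge2$ we therefore have $z_{\ell-1}=V_\pm$, and (ii) follows from \eqref{eq:small} and \eqref{eq:alpha}.

Finally, let $k$ be active. By \eqref{eq:b0} and Lemma~\ref{le:spiral}(iii),
\[
b_0\ge-\sigma\sin((k-1)\theta)-\sigma/4-\sigma^2\ge\sigma/2 .
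\]
Thus the oracle prefers $V_+$ to $V_-$ and, by \eqref{eq:score}, it prefers $W$ to $V_+$. So $z_0=W$, and
\[
\gamma_0\ge(2L-2)b_0-2H\ge\sigma L/2>2\beta\ge\epsilon r_{k-1}^2 .
\]
Hence step $0$ is performed, with $\alpha_0\ge\gamma_0/(4L)^2\ge\sigma/(32L)$. Since $d_1=(1-\alpha_0)d_0+\alpha_0H$ and $\alpha_0H\ge\sigma^2/512\ge\beta/256$, item (iii) follows.
\end{proof}

\begin{theorem}\label{th:triangle}
There is an absolute constant $c>0$ with the following property. Assume \eqref{eq:range}, and apply the standard implementation to the triangle and the line above, with any LO oracle that returns vertices. Then it makes at least $c\,D^2R^2/(\epsilon\,\eta^4)$ calls before it reaches $r_k\le\eta$.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:outer}, it suffices to bound from below the total number $M$ of CondG steps in the first $N$ iterations.

We first count the active indices. The interval $[0,(N-1)\theta]$ contains $\lfloor(N-1)\theta/(2\pi)\rfloor$ disjoint intervals of length $\pi/3$ on which the sine is at most $-\sqrt3/2$. Each contains at least $\lfloor\pi/(3\theta)\rfloor$ multiples of $\theta$. Both integer parts exceed $900$, because $\sigma\le10^{-5}$. So there are at least $0.99\,(N-1)/6\ge N/8$ active indices.

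We follow the potential $\Phi(d):=\beta/(d+\beta)$ of the current depth $d$ through all the steps. The function $\Phi$ is positive, decreasing and convex. The potential starts at $\Phi(0)=1$. It does not jump between iterations, because each inner loop starts where the previous one ended.

Every step has $d_{\ell+1}\ge(1-\alpha_\ell)d_\ell$ and $\alpha_\ell\le1/2$. Therefore
\begin{equation}\label{eq:Phi}
\Phi(d_{\ell+1})-\Phi(d_\ell)\le\Phi((1-\alpha_\ell)d_\ell)-\Phi(d_\ell)\le\frac{2\alpha_\ell\,\beta\,d_\ell}{(d_\ell+\beta)^2}.
\end{equation}
For $\ell\in\{0,1\}$, the right side is at most $\alpha_\ell/2\le\sigma/4$. For $\ell\ge2$, it is at most $32\beta/L^2$, by Lemma~\ref{le:inner}(ii).

At step $0$ of an active iteration, Lemma~\ref{le:inner}(iii) improves the first inequality in \eqref{eq:Phi}. Since $(1-\alpha_0)d_0\le2\beta$ and $\Phi$ is convex, the improvement is at least
\[
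\Phi(2\beta)-\Phi\Big(2\beta+\frac\beta{256}\Big)=\frac13-\frac{256}{769}=\frac1{2307}.
\]
The total change of the potential is at least $-1$. Adding the contributions of all the steps, we conclude that
\[
-1\le\frac{N\sigma}2+\frac{32\beta}{L^2}\,M-\frac N{8\cdot2307}.
\]
As $\sigma\le10^{-5}$ and $N\ge10^8$, this gives $M\ge10^{-6}NL^2/\beta$. The result follows from \eqref{eq:theta} and \eqref{eq:units}.
\end{proof}

\section{Conclusions}\label{sec:concl}
For fixed positive forcing parameters in the range of \cite{DFU}, and instances of fixed size and arbitrary dimension, the worst-case LO complexity of the ApDR algorithm has order $\eta^{-4}$. With averaging it has order $\eta^{-3}$. No inner solver based on LO calls improves these exponents, so reaching the optimal order $\eta^{-2}$ requires a change to the algorithm itself, as in Propositions~\ref{pr:ap} and~\ref{pr:abs}.

Our hard instances depend on $\eta$ and have a single solution. We did not optimize the constants, and the lower bounds do not account for the factor $1/(1-\bar\epsilon)$ in Theorem~\ref{th:upper}(i). The results do not conflict with the good performance reported in \cite{DFU} on ellipses. We leave open the worst-case exponents for the standard implementation in the plane and on strongly convex sets.

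\end{document}
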